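# Forged Footprints: Sparse DAGs that Imitate Dense Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that adjust for dense unobserved confounding rely on it leaving a footprint that sparse causal effects cannot produce. We ask how sparse the effects must be for this to hold. Consider $n$ observations of a linear Gaussian model with $p$ observed variables, at most $k$ parents per variable, and $q$ confounders with independent standard Gaussian loadings. When $k\gtrsim q\log^8p$ and $n\lesssim k^2/(q\log^6p)$, we construct random DAGs with at most $k$ parents per variable and no hidden variables that no test can tell from a mixture of such models. Yet the two explanations disagree on the effect of a shift intervention by a factor of order at least $\sqrt p$.

Conversely, for $q\le k\lesssim p/\log^2p$ and polynomially conditioned models, a comparison of scores detects confounding from $n\gtrsim k^2\log^2p/q$ observations, provided $q\ge\log p$ or the causal order is known. Where both results apply, the footprint can be read up to in-degree $\sqrt{nq}$ and no further, up to logarithmic factors.

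## 1 Introduction

When many variables move together, the cause may lie outside the measured system or inside it. A batch effect can shift thousands of gene expression levels at once, and so can a regulatory cascade. In the first case the common variation should be removed before a causal graph is learned. In the second it is part of what we want to learn.

Bellot and van der Schaar [3] study the model

$$X=WX+BH+E, \tag{1}$$

where $W\in\mathbb R^{p\times p}$ encodes a sparse directed acyclic graph (DAG) and hidden variables $H\in\mathbb R^q$ act through a dense matrix $B$. They argue that dense confounding marks the spectrum of the data in a way that separates it from causation, and they score DAGs after trimming the large singular values. Their recovery guarantee assumes a lower bound on the edge weights and $n\gtrsim s\log p$, where $s$ counts all edges. When $p\gg n$, this leaves most variables isolated.

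Without confounding, sparsity is usually measured per node. A well-conditioned, equal-variance DAG with in-degree $k$ and weights bounded away from zero can be learned from order $k\log(p/k)$ observations [9]. Dense confounding produces eigenvalues of order $p$, so one might expect its mere presence to be detectable throughout this range. This paper shows that, with no lower bound on the weights, it is not. The sample size must grow quadratically in $k$.

### 1.1 Contributions

All results concern linear Gaussian models, and the confounded models have standard Gaussian loadings and noise.

1. We construct unconfounded DAGs of in-degree $k_0$ that imitate confounded DAGs of in-degree $k_1$ in total variation for $n\lesssim k_0k_1/(q\log^6p)$. This requires $\log p\lesssim k_1\le k_0$ and $k_0\gtrsim q\log^8p$ (Theorem 1). It holds even when the causal order is known and the confounded graph is well conditioned and independent of $B$.
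2. For $q\le k\lesssim p/\log^2p$ and polynomially conditioned confounded models, we give a test that succeeds with $n\gtrsim k^2\log^2p/q$ (Theorem 2). It applies if $q\ge\log p$, if the order is known, or if the confounded graph is weakly coupled. The test is not computationally efficient.
3. In the first two cases, and for $q\log^9p\lesssim k\lesssim p/\log^2p$, the optimal sample size is therefore $k^2/q$ up to logarithmic factors (Corollary 1).

### 1.2 Related work

Graph learning under dense confounding has been approached through sparse plus low-rank decompositions [7, 8, 19] and through spectral adjustments [2, 3, 6, 16]. These works give sufficient conditions for recovery. For example, Yu and Honorio [19] recover the DAG from $n\gtrsim\max(s\log p,qp)$ observations under incoherence and signal-strength conditions. Janzing and Schölkopf [10] propose a spectral indicator of confounding for a single regression. We know of no earlier sample size lower bound for distinguishing model (1) from a sparse unconfounded DAG.

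Networks are known to turn local shocks into aggregate ones [1]. Mlikota [14] notes that a directed chain can do so at the price of diverging variances. Our introductory example uses layered expanders, as in work on broadcasting [12].

The closest lower bound is that of Carpentier and Verzelen [5] for testing the sparsity of one regression vector. Their squared separation rate for large $k$ is $k/n$ up to logarithms, which agrees with the heuristic in Section 2.2. There, however, the alternative may be any suitably sparse vector far from the null. Here it must come from a factor model, and a test may pool evidence from $p$ regressions, each of whose responses is a covariate for the others.

We borrow moment matching from [4, 11] and random sparsification from Maurey [15]. The level of our test follows from the likelihood ratio argument behind universal inference [18]. What we add is a recursion that cancels the confounders exactly, a splitting of the loadings that gives the right dependence on $q$, and a separation argument that is uniform over causal orders.

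## 2 Problem formulation

We write $|x|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, and $W_{\rm abs}$ for the entrywise absolute value of $W$. Node $i$ is a parent of $j$ if $W_{ji}\ne0$. The letters $C,c$ denote positive absolute constants that may change between appearances, and $p\ge3$. The data matrix $\mathbf X\in\mathbb R^{n\times p}$ has columns $\mathbf X_j$, and similarly for $\mathbf H$ and $\mathbf E$.

The unconfounded class $\mathcal N_k$ consists of all models $X=WX+E$ in which $W$ is a DAG of in-degree at most $k$ and $E\sim N(0,D)$, for any positive diagonal $D$. The confounded models are as follows.

**Assumption 1.** (Gaussian loadings.) *In (1), $H\sim N(0,I_q)$ and $E\sim N(0,I_p)$ are independent. The matrix $B$ has independent $N(0,1)$ entries, is independent of $H$ and $E$, and is drawn once for the whole sample. The matrix $W$ belongs to the set $\mathcal W_k$ of DAGs with in-degree at most $k$, $\|W\|\le p^{10}$ and $\|(I-W)^{-1}\|\le p^{10}$.*

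These loadings are the leading example of dense confounding in [3]. Let $Q_W$ be the resulting law of $\mathbf X$. The risk of a test $\psi$ is

$$\sup_{P\in\mathcal N_k}P^{\otimes n}(\psi=1)+\sup_{W\in\mathcal W_k}Q_W(\psi=0),$$

and $n^\star$ is the least $n$ at which some test has risk at most $1/2$. We consider three settings.

- **(a) Unknown order.** The classes are as above, and $q\ge\log p$.
- **(b) Known order.** Both classes are restricted to strictly lower triangular $W$, and $q\ge1$.
- **(c) Weak coupling.** The confounded class alone is restricted to $\|W_{\rm abs}\|\le1/8$. The order is unknown and $q\ge1$.

To measure the causal content of a model, define its *gain* as $\|(I-W)^{-1}\mathrm{Cov}(E)^{1/2}\|$. This is the largest displacement of the mean of $X$ caused by adding a shift $\mathrm{Cov}(E)^{1/2}x$, with $|x|=1$, to the structural equations.

### 2.1 The challenge of pervasive causal effects

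The usual signature of a dense confounder is an eigenvalue of order $p$ with a delocalized eigenvector, above a bounded bulk. A graph of bounded degree can already produce it.

**Proposition 1.** *If $p+1$ is a power of two, there is an unconfounded DAG with unit noise variances, weights in $[0,1]$, in-degree at most $36$ and out-degree at most $72$ with the following properties. All variances are at most $6$. The covariance has one eigenvalue of at least $p$, whose unit eigenvector has entries bounded by $\sqrt{6/p}$ in absolute value. All other eigenvalues lie in $[1/6,6]$.*

*Proof.* See Appendix A.1.

### 2.2 The challenge of composite hypotheses

Other statistics may still expose such a graph, and a heuristic suggests when. A node that reconstructs $q$ confounders from $k$ noisy parents is left with an excess variance of about $q/k$. Choosing $k$ parents among $p$ improves the apparent fit by about $k\log p/n$. The two balance at $n\approx k^2/q$, up to logarithms.

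This does not give a lower bound. The excess variance occurs at all $p$ nodes, and a test could aggregate it without locating a single edge. A successful imitation must hide it from every such aggregate.

## 3 Imitating and detecting confounding

### 3.1 A confounded model as a dense DAG

Let $b_t\in\mathbb R^q$ be the $t$-th row of $B$.

**Lemma 1.** *Fix $B$ and a strictly lower triangular matrix $\Xi$, and let $X=\Xi X+BH+E$ with $H,E$ as in Assumption 1. For $i<t$ define*

$$J_t=I_q+\sum_{j<t}b_jb_j^\top,\qquad f_{ti}=J_t^{-1}\Big(b_i-\sum_{i<j<t}\Xi_{ji}b_j\Big).$$

*Then $X$ follows the unconfounded Gaussian DAG model with weights*

$$W^0_{ti}=\Xi_{ti}+f_{ti}^\top b_t,\qquad i<t. \tag{2}$$

*Proof.* Put $Y=BH+E$. The innovations $Y_t-\mathbb E[Y_t\mid Y_{<t}]$ are independent Gaussian variables of positive variance, and $\mathbb E[Y_t\mid Y_{<t}]=b_t^\top J_t^{-1}\sum_{j<t}b_jY_j$. Substituting $Y_j=X_j-\sum_{i<j}\Xi_{ji}X_i$ turns this conditional mean into $\sum_{i<t}(f_{ti}^\top b_t)X_i$. ∎

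Thus one family contains both hypotheses. If most $\Xi_{ti}$ equal $0$, we have a sparse confounded model. If most equal $-f_{ti}^\top b_t$, we have a sparse unconfounded one. Since $f_{ti}$ involves only earlier rows, the second choice can be made recursively.

### 3.2 Hiding the cancellation

The next lemma moves the main atom of a sparse distribution without changing its low moments. Let $\alpha$ be the arcsine law on $[-1,1]$, and put $\nu_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\alpha$.

**Lemma 2.** *Let $r\ge2$ be an integer, $0<\varepsilon<1$, $0<\eta\le1/2$, $|\mu|\le\eta$ and $3r^3|\mu|\eta\le\varepsilon$. There is a probability law $\nu_{\varepsilon,\mu}$ on $[-1,1]$ that has the same first $r$ moments as $\nu_\varepsilon$ and puts mass at most $\varepsilon+|\mu|/\eta$ outside $\{-\mu\}$.*

*Proof.* Let $\zeta=-\mu$ with probability $\eta/(\eta+|\mu|)$, and $\zeta=\eta\,\mathrm{sign}(\mu)$ otherwise. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=|\mu|\eta$.

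The Chebyshev polynomials satisfy $(1-x^2)T_j''=xT_j'-j^2T_j$ and $|T_j'|\le j/\sqrt{1-x^2}$, so $|T_j''|\le3j^2$ on $[-1/2,1/2]$. By Taylor's theorem, the function

$$\gamma(x)=2\sum_{j=1}^r\big(T_j(0)-\mathbb ET_j(\zeta)\big)T_j(x)$$

is bounded on $[-1,1]$ by $3r^3|\mu|\eta\le\varepsilon$. Hence

$$\nu_{\varepsilon,\mu}=(1-\varepsilon)\,\mathrm{Law}(\zeta)+\big(\varepsilon+(1-\varepsilon)\gamma\big)\alpha$$

is nonnegative. For $i,j\ge1$ we have $\int T_j\,d\alpha=0$ and $\int T_iT_j\,d\alpha=\delta_{ij}/2$. So this measure has total mass one, and for $1\le j\le r$ it integrates $T_j$ to $(1-\varepsilon)T_j(0)$, as $\nu_\varepsilon$ does. Its mass outside $\{-\mu\}$ is at most $\varepsilon+\mathbb P(\zeta\neq-\mu)$. ∎

Gaussian noise conceals the remaining difference, by a standard Hermite calculation [4].

**Lemma 3.** *Let $\xi,\xi'\in[-1,1]$ have the same first $r$ moments, and let $Z\sim N(0,V)$ be independent of them, with $V\succ0$. If $x^\top V^{-1}x\le r/12$, then $\xi x+Z$ and $\xi'x+Z$ are within $2^{-r}$ in total variation.*

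*Proof.* Whitening reduces the problem to $\theta\xi+N(0,1)$ and $\theta\xi'+N(0,1)$, where $\theta^2=x^\top V^{-1}x$. Relative to $N(0,1)$, their densities differ by $\sum_{j>r}\theta^j(\mathbb E\xi^j-\mathbb E\xi'^j)\mathrm{He}_j/j!$. By orthogonality of the Hermite polynomials and Cauchy–Schwarz, the distance is at most $(\sum_{j>r}\theta^{2j}/j!)^{1/2}$. Each term is at most $(e\theta^2/j)^j\le4^{-j}$. ∎

### 3.3 A limit on detection

**Theorem 1.** (Imitation.) *There are absolute constants $C,c$ for which the following holds. Let the positive integers $n,q,k_0,k_1$ satisfy*

$$C\log p\le k_1\le k_0\le p,\qquad k_0\ge Cq\log^8p,\qquad n\le\frac{c\,k_0k_1}{q\log^6p}.$$

*Then there are distributions $\pi_0$ on $\mathcal N_{k_0}$ and $\pi_1$ on $\mathcal W_{k_1}$, both with strictly lower triangular weight matrices, such that*

$$\mathrm{TV}\Big(\int P^{\otimes n}\,d\pi_0(P),\ \int Q_W\,d\pi_1(W)\Big)\le\frac1p.$$

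*Moreover, the following hold almost surely.*

1. *Under $\pi_1$, $\|W\|\le1/2$ and $\|W_{\rm abs}\|\le C\sqrt{qk_1/k_0}\,\log^4p$. The gain is at most $2$.*
2. *Under $\pi_0$, the out-degree is at most $2k_0\log p$. The covariance has $q$ eigenvalues of at least $p/9$, and the others lie in $[4/9,4]$. The gain is at least $\sqrt p/3$.*

*Proof.* See Appendix A.2.

In this range every test has risk at least $1-1/p$. Also, every estimator of the gain errs by a factor of at least $p^{1/4}/3$ with probability at least $(1-1/p)/2$ under some model, since otherwise thresholding it would give a better test.

The imitating graphs have many weak edges, so they do not contradict the recovery theorem of [3]. They limit how far its premise can be extended, by spectral methods or any others.

### 3.4 A comparison of scores

For a covariance matrix $\Sigma$, define the Gaussian score

$$\mathcal S(\Sigma)=n\log\det\Sigma+\mathrm{tr}(\mathbf X\Sigma^{-1}\mathbf X^\top).$$

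Let $\mathcal S_0$ be its infimum over the unconfounded class of the setting at hand. Let $\mathcal A$ be the finite set of matrices

$$(I-W')^{-1}(I+B'B'^\top)(I-W')^{-\top},$$

where $W'$ is a DAG of in-degree at most $k$, $B'\in\mathbb R^{p\times k}$, and all entries of $W',B'$ lie in $p^{-100}\mathbb Z\cap[-p^{10},p^{10}]$. Then $\log|\mathcal A|\le Cpk\log p$. Using at most the first $p^2$ observations, we declare confounding if

$$\mathcal S_0-\min_{\Sigma\in\mathcal A}\mathcal S(\Sigma)\ge2\log(p|\mathcal A|). \tag{3}$$

The test does not need to know $q$.

### 3.5 A guarantee on detection

**Theorem 2.** (Detection.) *There are absolute constants $C,c$ for which the following holds under Assumption 1. Let $1\le q\le k\le cp/\log^2p$ and $n\ge Ck^2\log^2p/q$. In each of the settings (a), (b) and (c), both error probabilities of the test (3) are at most $1/p$.*

*Proof.* See Appendix A.3.

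**Corollary 1.** *Under Assumption 1, let $Cq\log^9p\le k\le cp/\log^2p$. In settings (a) and (b),*

$$\frac{c\,k^2}{q\log^6p}\le n^\star\le\frac{Ck^2\log^2p}{q}.$$

*In setting (c), the same upper bound holds and $n^\star\ge ck^2/(q^2\log^{14}p)$.*

*Proof.* The upper bounds are Theorem 2. For (a) and (b), apply Theorem 1 with $k_0=k_1=k$. For (c), take $k_0=k$ and $k_1=\lfloor c'k/(q\log^8p)\rfloor$, with $c'$ small enough that $\|W_{\rm abs}\|\le1/8$. ∎

For example, with $q=\lceil\log p\rceil$ and $k=\lceil p^{1/3}\rceil$, detection takes $p^{2/3+o(1)}$ observations.

## 4 Conclusions

In the Gaussian model studied here, a sparse causal graph can reproduce the law of a densely confounded sample. Under the conditions of Corollary 1, in settings (a) and (b), this becomes possible at in-degree $\sqrt{nq}$, up to logarithmic factors. Below that level, confounding can be detected in graphs with far more edges than [3] allows. Above it, no procedure can certify, uniformly over the model, that the leading principal components are spurious.

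Several questions remain open. Theorem 2 does not cover the combination of an unknown order, $q<\log p$ and strong coupling. We have not matched the rate $k_0k_1/q$ when $k_1\ll k_0$, optimized the logarithms, or found a polynomial-time test. Our imitation also uses weak edges and unequal noise variances, and excluding either may change the threshold.

# Appendix

Section A.1 proves Proposition 1, Section A.2 proves Theorem 1, and Section A.3 proves Theorem 2.

## A Proofs

Write $\ell=\log p$. "With high probability" means with probability $1-O(p^{-2})$. The hypotheses of both theorems force $p$ to exceed any prescribed absolute constant. We use four standard facts.

- **(F1)** With probability at least $1-2e^{-x^2/2}$, an $N\times q$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt q+x$ and, if $N\ge q$, smallest singular value at least $\sqrt N-\sqrt q-x$.
- **(F2)** $\mathbb P(|\chi^2_N-N|>2\sqrt{Nx}+2x)\le2e^{-x}$, and $\mathbb P(\chi_N^2\le\epsilon N)\le(e\epsilon)^{N/2}$ for $0<\epsilon<1$.
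- **(F3)** (Freedman; see [17].) Suppose a $d\times d$ matrix martingale starts at zero, has increments of norm at most $K$, and has row and column predictable variations of norm at most $\sigma^2$. Then its final value has norm at most $C(\sigma\sqrt x+Kx)$ with probability at least $1-2de^{-x}$.
- **(F4)** Suppose the conditional probabilities of a sequence of events, each given the past, are bounded by numbers with sum at most $x/6$. Then $x$ or more of them occur with probability at most $2^{-x}$.

### A.1 Proof of Proposition 1

By [13], for every $N$ there is a $36$-regular bipartite multigraph with $N$ vertices on each side whose nontrivial eigenvalues are at most $2\sqrt{35}$ in absolute value. Dividing its biadjacency matrix by $36$ gives a doubly stochastic matrix $F_N$ of norm at most $1/3$ on $\mathbf 1^\perp$.

Arrange the nodes in layers of sizes $1,2,4,\dots$. Let the weights from the layer of size $N$ to the next be two stacked copies of $F_N$. The degree bounds follow.

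The span $\mathcal L$ of the layer indicators and its orthogonal complement are both invariant under $W$. On $\mathcal L^\perp$, $W$ has norm at most $\sqrt2/3<1/2$. On $\mathcal L$, it is $\sqrt2$ times a shift, which is an isometry on a subspace of codimension one. Hence all but one of the singular values of $I-W$ lie in $[\sqrt2-1,\sqrt2+1]$. So all but one of the covariance eigenvalues lie in $[1/6,6]$.

The noise of the root enters every variable with coefficient one. Therefore $\mathrm{Cov}(X)\succeq\mathbf 1\mathbf 1^\top$, and the top eigenvalue is at least $p$.

Each layer mean equals the previous one plus the mean noise of that layer, so its variance is at most $2$. The component of $X$ in $\mathcal L^\perp$ is independent of the layer means and has covariance of norm at most $4$. Thus $\mathrm{Var}(X_j)\le6$, and the leading unit eigenvector $v$ satisfies $pv_j^2\le6$. ∎

### A.2 Proof of Theorem 1

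We define two random versions of $(B,\Xi)$, show that they give sparse models, and compare their data. Set

$$r=\lceil5\log_2p\rceil,\qquad L=1+\lceil4\log_2p\rceil,\qquad\kappa_0=\frac{k_0}{12L},\qquad\kappa_1=\frac{k_1}{12L},$$

$$M=\sqrt{\frac{\kappa_0\kappa_1}{3r^3}},\qquad\eta=\frac M{\kappa_0},\qquad\varepsilon_t=\frac{\kappa_1}t,\qquad a=\frac{C_0\sqrt q\,\ell}M,$$

where the absolute constant $C_0$ is fixed in the second step. Then $a^2\asymp q\ell^7/(k_0k_1)$. For any prescribed $c_1\in(0,1]$, the constants of the theorem can therefore be chosen so that

$$\kappa_1\ge1,\qquad a\sqrt{\kappa_1}\,\ell\le c_1,\qquad a^2(n+\ell)\le c_1\ell. \tag{4}$$

Define scales $\lambda_h=2^{-h/2}$ for $1\le h<L$, and $\lambda_L=\lambda_{L-1}$. They satisfy

$$\sum_h\lambda_h^2=1,\qquad\sum_h\lambda_h\le4,\qquad\sum_{h'>h}\lambda_{h'}^2=\lambda_h^2\ \ (h<L),\qquad\lambda_L^2\le p^{-4}. \tag{5}$$

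#### A.2.1 First step: the two experiments

Both experiments proceed through $t=1,\dots,p$. At node $t$, draw fresh independent vectors $g_{t1},\dots,g_{tL}\sim N(0,I_q)$ and put $b_t=\sum_h\lambda_hg_{th}$. Thus $B$ is standard Gaussian. If $t\le k_0$, row $t$ of $\Xi$ is zero. Otherwise,

$$\Xi_{ti}=a\sum_{h=1}^L\lambda_h\xi_{tih},\qquad i<t.$$

Given the earlier nodes and the $g_{th}$, the variables $\xi_{tih}$ are independent with the following laws.

- **Confounded experiment.** $\xi_{tih}\sim\nu_{\varepsilon_t}$. Here $\Xi$ is independent of $B$.
- **Imitating experiment.** Let $\mu_{tih}=f_{ti}^\top g_{th}/a$ if this number has absolute value at most $M/t$. Otherwise *truncate*, setting $\mu_{tih}=0$. Draw $\xi_{tih}\sim\nu_{\varepsilon_t,\mu_{tih}}$.

Lemma 2 applies because, for $t>k_0$,

$$\eta\le(3r^3)^{-1/2}\le\tfrac12,\qquad|\mu_{tih}|\le M/t\le\eta,\qquad3r^3(M/t)\eta=\varepsilon_t<1.$$

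Finally, take standard Gaussian matrices $\mathbf H$ and $\mathbf E$, independent of each other and of all these variables, and set

$$\mathbf X_t=\sum_{i<t}\Xi_{ti}\mathbf X_i+\mathbf Hb_t+\mathbf E_t. \tag{6}$$

#### A.2.2 Second step: the models are sparse

*Norm of $\Xi$.* In either experiment, condition on all the $g_{th}$. Listed by increasing $t$, the $\xi_{tih}$ are martingale differences bounded by one. By moment matching, their conditional variances are $\varepsilon_t/2$.

So $\Xi$ is a matrix martingale with increments of norm at most $a$. Its row and column variations are at most $a^2\kappa_1$ and $a^2\kappa_1\ell$. By (F3) and (4), $\|\Xi\|\le1/2$ with high probability when $c_1$ is small.

*Absence of truncation.* By Gaussian tail bounds and (F1), with high probability,

$$\max_{j,l}|B_{jl}|\le C\sqrt\ell,\qquad J_t\succeq\tfrac t4I\ \ \text{for all }t>k_0,\qquad\sigma_{\min}(B)\ge\tfrac12\sqrt p. \tag{7}$$

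Condition on $g$'s satisfying (7). Each coordinate of $\sum_{i<j<t}\Xi_{ji}b_j$ is then a scalar martingale with increments at most $Ca\sqrt\ell$ and variation at most $Ca^2\kappa_1\ell^2$. By (F3), (4) and a union bound, all these coordinates are at most $C\sqrt\ell$ in absolute value with high probability. Hence $|f_{ti}|\le C\sqrt{q\ell}/t$ for all $t>k_0$ and $i<t$.

Now drop the conditioning. Since $f_{ti}$ is independent of $g_{th}$, with high probability $|f_{ti}^\top g_{th}|\le C\sqrt\ell\,|f_{ti}|$ for all indices. Together these bounds give

$$|f_{ti}^\top g_{th}|\le C'\sqrt q\,\ell/t.$$

This argument used (4) only with $c_1=1$, so $C'$ does not depend on $C_0$. We take $C_0=C'$. Then, with high probability, no truncation occurs.

*Degrees in the imitating experiment.* Without truncation, (2) reads

$$W^0_{ti}=a\sum_h\lambda_h(\xi_{tih}+\mu_{tih}),\qquad t>k_0.$$

By Lemma 2, each event $\{\xi_{tih}\ne-\mu_{tih}\}$ has conditional probability at most $\varepsilon_t+M/(t\eta)\le2\kappa_0/t$. These bounds sum to at most $k_0/6$ along a row and $k_0\ell/6$ along a column.

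The first $k_0$ rows of $W^0$ have fewer than $k_0$ nonzero entries each, and they add at most $k_0$ entries to any column. By (F4), with high probability $W^0$ has in-degree at most $k_0$ and out-degree at most $2k_0\ell$.

The covariance is $(I-\Xi)^{-1}(I+BB^\top)(I-\Xi)^{-\top}$. So $\|\Xi\|\le1/2$ and (7) give the eigenvalue bounds in part 2. The squared gain of an unconfounded model is the top eigenvalue of its covariance, which gives the bound on the gain.

*Degrees in the confounded experiment.* Here $\mathbb P(\xi_{tih}\ne0)=\kappa_1/t$. By (F4), with high probability $\Xi$ has at most $k_1$ nonzero entries per row and $k_1\ell$ per column. Each is at most $4a$ in absolute value. The operator norm is at most the geometric mean of the largest absolute row and column sums, so

$$\|\Xi_{\rm abs}\|\le4ak_1\sqrt\ell\le C\sqrt{qk_1/k_0}\,\ell^4.$$

With $\|\Xi\|\le1/2$, this gives $\Xi\in\mathcal W_{k_1}$ and part 1.

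#### A.2.3 Third step: the data are close

Let $R=I_n+\mathbf H\mathbf H^\top$. Call $(\mathbf H,\mathbf X_{<t})$ *regular* if

$$\|R\|\le p^4\quad\text{and}\quad\mathbf X_i^\top R^{-1}\mathbf X_i\le C(n+\ell)\ \text{ for all }i<t.$$

In the confounded experiment, regularity holds for all $t$ with high probability. The first condition follows from Markov's inequality, since $\mathbb E\|\mathbf H\|_F^2=nq\le p^2$. For the second, condition on $\mathbf H$ and $\Xi$. The vectors $\mathbf Hb_j+\mathbf E_j$ are independent $N(0,R)$. If $\|\Xi\|\le1/2$, then $\mathbf X_i\sim N(0,w_iR)$ for some $w_i\le4$, and (F2) applies.

In that experiment, the law of $\mathbf X_t$ given $\mathbf H$ and all variables of the earlier nodes depends only on $(\mathbf H,\mathbf X_{<t})$. Denote it by $K_t(\mathbf H,\mathbf X_{<t})$.

**Claim.** *In the imitating experiment, condition on $\mathbf H$ and all variables of the nodes before $t$. If $(\mathbf H,\mathbf X_{<t})$ is regular, the conditional law of $\mathbf X_t$ is within $pL2^{-r}$ of $K_t(\mathbf H,\mathbf X_{<t})$ in total variation.*

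*Proof.* For $t\le k_0$ the laws coincide. For $t>k_0$, the vectors $f_{ti}$ are fixed and

$$\mathbf X_t=\sum_h\lambda_h\Big(\mathbf Hg_{th}+a\sum_{i<t}\xi_{tih}\mathbf X_i\Big)+\mathbf E_t.$$

Start with every $\xi_{tih}$ distributed as $\nu_{\varepsilon_t}$, which gives $K_t$. Switch the variables to their imitating laws one at a time, in order of increasing $h$.

Consider the switch of $\xi_{tih}$. Condition further on $g_{t1},\dots,g_{th}$ and on all the other $\xi$'s of node $t$. Those already switched depend only on these $g$'s, and the rest are independent of all $g$'s. So $g_{t,h+1},\dots,g_{tL}$ and $\mathbf E_t$ remain independent standard Gaussian vectors.

Up to a fixed vector, $\mathbf X_t$ therefore equals $\xi_{tih}\,a\lambda_h\mathbf X_i+N(0,V_h)$. By (5),

$$V_h=I+\lambda_h^2\mathbf H\mathbf H^\top\ \ (h<L),\qquad V_L=I.$$

In both cases $V_h\succeq\lambda_h^2R$, where for $h=L$ we use $\|R\|\le p^4$. By regularity and (4), with $c_1$ small,

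$$a^2\lambda_h^2\,\mathbf X_i^\top V_h^{-1}\mathbf X_i\le a^2\,\mathbf X_i^\top R^{-1}\mathbf X_i\le r/12.$$

The two conditional laws of $\xi_{tih}$ share $r$ moments, so Lemma 3 bounds the cost of the switch by $2^{-r}$. There are fewer than $pL$ switches. ∎

Now run the imitating experiment and build a second data matrix $\mathbf X'$ beside it, with the same $\mathbf H$. At step $t$, draw $\mathbf X'_t$ from $K_t(\mathbf H,\mathbf X'_{<t})$, maximally coupled with $\mathbf X_t$ given the joint past. Then $(\mathbf H,\mathbf X')$ has the law of the confounded experiment.

While the two matrices agree and are regular, the claim bounds the probability of a first disagreement at each step. Hence

$$\mathbb P(\mathbf X\ne\mathbf X')\le\mathbb P\big((\mathbf H,\mathbf X')\text{ is not regular}\big)+p^2L2^{-r}=O(p^{-2}).$$

Let $\pi_0$ be the law of the model (2) in the imitating experiment, conditioned on the properties established in the second step. Let $\pi_1$ be the law of $\Xi$ in the confounded experiment, conditioned on its norm and degree bounds. The latter event involves only $\Xi$, so $B$ remains standard Gaussian and independent of $\Xi$. Each conditioning changes the law of the data by $O(p^{-2})$. The total distance is thus $O(p^{-2})\le1/p$. ∎

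### A.3 Proof of Theorem 2

We may assume $n\le p^2$, since $Ck^2\ell^2/q\le p^2$ when $c$ is small.

Suppose first that the data come from an unconfounded covariance $\Sigma_0$. Then $\mathcal S_0\le\mathcal S(\Sigma_0)$. For each $\Sigma\in\mathcal A$, the likelihood ratio $\exp\{(\mathcal S(\Sigma_0)-\mathcal S(\Sigma))/2\}$ has mean one. By Markov's inequality and a union bound, (3) holds with probability at most $1/p$.

Now fix $W$ in the confounded class. Put $m=C_1k\ell$, where $C_1$ is a large absolute constant. We first separate the model from every sparse DAG, and then transfer the separation to the sample.

#### A.3.1 First step: separation from every sparse DAG

Let $A=(I-W)^{-1}$ have rows $A_j$, and let $P_S$ be the orthogonal projector onto $\mathrm{span}\{A_i:i\in S\}$. For $j\notin S$, define

$$v_j(S)=|(I-P_S)A_j|^2,\qquad u_j(S)=(I-P_S)A_j/\sqrt{v_j(S)}.$$

Neither depends on $B$. Given $B$, the residual of $X_j$ on $(X_S,H)$ is $\sqrt{v_j(S)}\,u_j(S)^\top E$. Also $\mathrm{Cov}(H\mid X_S)=(I+B^\top P_SB)^{-1}$. Hence

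$$\mathrm{Var}(X_j\mid X_S)=v_j(S)\Big(1+u_j(S)^\top B(I+B^\top P_SB)^{-1}B^\top u_j(S)\Big). \tag{8}$$

For a DAG $G$ with parent sets $S_j$, let $U_G$ be the matrix with rows $u_j(S_j)$. Then $U_G=\mathrm{diag}(v_j(S_j))^{-1/2}(I-W_G)A$ for a matrix $W_G$ supported on $G$. Both $I-W_G$ and $A$ have determinant one, so

$$\sum_j\log v_j(S_j)=-2\log|\det U_G|. \tag{9}$$

In terms of the singular values $\sigma_i$ of $U_G$, set

$$\beta(G)=\sum_i\log\frac{1+\sigma_i^2}{2\sigma_i}\ge0.$$

For a DAG $G^+\supseteq G$ with parent sets $S_j^+$, set

$$\rho_j=\frac{\mathrm{Var}(X_j\mid X_{S_j})}{v_j(S_j^+)}-1\ge0,\qquad\Gamma=\sum_j\min(\rho_j,1).$$

**Lemma 4.** *In each of the settings (a), (b) and (c), the following holds with high probability over $B$. Every graph $G$ allowed in the unconfounded class is contained in a DAG $G^+$ of in-degree at most $2k$ for which $\Gamma+\beta(G^+)\ge cpq/m$.*

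*Proof.* By (F1) and a union bound, with high probability,

$$\|P_SB\|^2\le m\quad\text{whenever }|S|\le2k+1. \tag{10}$$

Write $U=U_G$. Since $u_j(S_j)$ lies in the range of $P_{S_j\cup\{j\}}$, we have $|B^\top u_j(S_j)|^2\le m$. By (8) and (10), $\min(\rho_j,1)\ge|B^\top u_j(S_j)|^2/(1+m)$. So, for any choice of $G^+$,

$$\|UB\|_F^2\le2m\Gamma. \tag{11}$$

*Settings (a) and (b).* Choose an order compatible with $G$, using the given order in (b). Among sets of at most $k$ predecessors of $j$, let $S_j^*$ minimize $v_j$, with ties broken by a fixed rule. The resulting graph $G^*$ depends only on $W$ and the order. Take $G^+=G\cup G^*$, and write $U^*=U_{G^*}$ and $U^+=U_{G^+}$.

For $S\subseteq S_j^+$, the inner product of $u_j(S)$ and $u_j(S_j^+)$ is $\sqrt{v_j(S_j^+)/v_j(S)}$. Since $v_j(S_j^*)\le v_j(S_j)$, both $u_j(S_j)$ and $u_j(S_j^*)$ have squared distance from $u_j(S_j^+)$ at most

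$$2\big(1-v_j(S_j^+)/v_j(S_j)\big)\le2\min(\rho_j,1).$$

Therefore $\|U^*-U^+\|_F^2\le2\Gamma$ and $\|U-U^*\|_F^2\le8\Gamma$. Row $j$ of $U-U^*$ lies in the range of $P_{S_j^+\cup\{j\}}$, so (10) gives $\|(U-U^*)B\|_F^2\le8m\Gamma$. With (11), this yields

$$\|U^*B\|_F^2\le20m\Gamma. \tag{12}$$

Suppose at least $p/2$ singular values of $U^*$ are $1/4$ or more. For a fixed order, $16\|U^*B\|_F^2$ then dominates a $\chi^2_N$ variable with $N\ge pq/2$. By (F2), $\|U^*B\|_F^2\ge e^{-9}pq/32$ except with probability $e^{-2pq}$. There is one order in (b), and there are $p!\le e^{pq}$ orders in (a). So with high probability this bound holds for all such orders at once, and (12) gives $\Gamma\ge cpq/m$.

Suppose instead that more than $p/2$ singular values of $U^*$ are below $1/4$. Mirsky's inequality states that $\sum_i(\sigma_i(U^*)-\sigma_i(U^+))^2\le\|U^*-U^+\|_F^2$. So at most $32\Gamma$ of these differences reach $1/4$ in absolute value. Either $\Gamma\ge p/128$, or at least $p/4$ singular values of $U^+$ are at most $1/2$. In the latter case $\beta(G^+)\ge(p/4)\log(5/4)$. As $q\le m$, both outcomes suffice.

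*Setting (c).* Take $G^+=G$ and $\Psi=AA^\top$. By the Neumann series, $\Psi-I$ is bounded entrywise in absolute value by the nonnegative matrix

$$F=(I-W_{\rm abs})^{-1}(I-W_{\rm abs})^{-\top}-I,\qquad\|F\|\le(8/7)^2-1<1/3.$$

On the columns $S_j$, row $j$ of $W_G$ equals $\Psi_{jS_j}\Psi_{S_jS_j}^{-1}$. A second Neumann series bounds $W_G$ entrywise in absolute value by $\sum_{l\ge1}F^l$, so $\|W_G\|\le1/2$.

Also $v_j(S_j)\le\Psi_{jj}\le4/3$ and $\sigma_{\min}(A)\ge8/9$. It follows that $\sigma_{\min}(U)\ge1/3$. With high probability $\|B\|_F^2\ge pq/2$, and then (11) gives $\Gamma\ge cpq/m$. ∎

#### A.3.2 Second step: from the population to the sample

Condition on a matrix $B$ for which the conclusion of Lemma 4 holds and $\|B\|\le3\sqrt p$. The sample size assumption gives $\delta:=\sqrt{m/n}\le1/10$.

*One regression.* Fix $j$ and sets $S_j\subseteq S_j^+$ not containing $j$, of sizes at most $k$ and $2k$. The population residual of $X_j$ on $X_{S_j}$ is its residual on $(X_{S_j^+},H)$ plus an orthogonal remainder. We may thus write it as

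$$\sqrt{v_j(S_j^+)}\,\big(e+\sqrt{\rho_j}\,z\big),\qquad e=u_j(S_j^+)^\top E,$$

where $e$ and $z$ are standard normal, independent of each other and of $X_{S_j}$.

Let $\mathbf e,\mathbf z\in\mathbb R^n$ be their sample vectors, and let $\Pi$ project onto the span of the columns $\mathbf X_{S_j}$. There are at most $p^{3k+1}$ choices of $(j,S_j,S_j^+)$. By (F2), polarization and a union bound, with high probability all of them satisfy

$$\big||\mathbf e|^2-n\big|,\ \ \big||\mathbf z|^2-n\big|,\ \ |\mathbf e^\top\mathbf z|\le n\delta,\qquad|\Pi\mathbf e|^2,\ |\Pi\mathbf z|^2\le n\delta^2.$$

The residual sum of squares $\mathrm{RSS}_j$ of $\mathbf X_j$ on $\mathbf X_{S_j}$ then obeys

$$\frac{\mathrm{RSS}_j}{nv_j(S_j^+)}\ge\frac{|\mathbf e|^2}n-2\delta\sqrt{\rho_j}+(1-\delta)\rho_j-2\delta^2(1+\rho_j)\ge\frac{|\mathbf e|^2}n+\frac{\rho_j}2-6\delta^2.$$

Put $x=|\mathbf e|^2/n-1-6\delta^2$ and $y=\min(\rho_j,1)/4$, so that $|x|\le2\delta$. For $w\ge-1/2$ we have $\log(1+w)\ge w-w^2$. Hence $\log(1+x+y)\ge x+y/2-8\delta^2$, and

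$$\log\frac{\mathrm{RSS}_j}n\ge\log v_j(S_j^+)+\frac{|\mathbf e|^2}n-1+\frac{\min(\rho_j,1)}8-14\delta^2. \tag{13}$$

*One graph.* The least score among unconfounded models on $G$ is $\mathcal S_G=n\sum_j\log(\mathrm{RSS}_j/n)+np$. Summing (13) and using (9) gives

$$\mathcal S_G\ge\|\mathbf E\|_F^2+\Lambda(G^+)+n\Gamma/8-14pm,$$

where

$$\Lambda(G^+)=\|\mathbf EU_{G^+}^\top\|_F^2-\|\mathbf E\|_F^2-2n\log|\det U_{G^+}|.$$

In terms of the singular values $\sigma_i$ of $U_{G^+}$, a Gaussian integral gives

$$\mathbb E\,e^{-\Lambda(G^+)/4}=\prod_i\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)^{n/2}=e^{-n\beta(G^+)/2}.$$

So $\Lambda(G^+)\ge2n\beta(G^+)-pm$ except with probability $e^{-pm/4}$. There are at most $p^{2kp}$ graphs of in-degree at most $2k$, so with high probability this holds for all of them. Lemma 4 now yields

$$\mathcal S_0\ge\|\mathbf E\|_F^2+c\,npq/m-15pm. \tag{14}$$

*The confounded score.* The true covariance is $\Sigma=A(I+BB^\top)A^\top$. It satisfies $\log\det\Sigma=\log\det(I+B^\top B)\le Cq\ell$ and $X^\top\Sigma^{-1}X\le|H|^2+|E|^2$. With high probability $\|\mathbf H\|_F^2\le2nq$ and $\|\mathbf E\|_F^2\le2np$. On that event,

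$$\mathcal S(\Sigma)\le\|\mathbf E\|_F^2+Cnq\ell,\qquad\|\mathbf X\|_F^2\le Cp^{24}.$$

Round the entries of $W$ and $B$ towards zero onto the grid, and pad $B$ with zero columns. This creates no edges, and the rounding moves each matrix by at most $p^{-99}$ in norm. The resulting $\Sigma'\in\mathcal A$ has inverse $(I-W')^\top(I+B'B'^\top)^{-1}(I-W')$. Consequently

$$\|\Sigma'^{-1}-\Sigma^{-1}\|\le Cp^{-78},\qquad|\log\det\Sigma'-\log\det\Sigma|\le Cp^{-97},$$

and so $\mathcal S(\Sigma')\le\mathcal S(\Sigma)+1$. Combining this with (14),

$$\mathcal S_0-\min_{\mathcal A}\mathcal S\ge c\,npq/m-Cnq\ell-15pm-1.$$

The second term is at most half the first when $k\ell^2/p$ is below a small constant. The remaining half exceeds $15pm+1+2\log(p|\mathcal A|)$ when $nq/(k^2\ell^2)$ is above a large constant. Hence (3) holds with probability $1-O(p^{-2})\ge1-1/p$. ∎
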